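# WHAT DOES IT COST TO TRANSFER ALL INVARIANCE?

Claude

*Autonomous unpublished manuscript*

# A SHARP LOGARITHMIC LAW FOR CAUSAL MINIMAX REGRESSION

## ABSTRACT

A regression model can be protected against dataset shift by removing the causal mechanisms that change and conditioning on everything that remains. This graph surgery predictor is min-max optimal under a graphical condition. Liu et al. (2023) showed that, without the condition, it can lose to a predictor that uses fewer variables. This leaves a basic question: *how far from optimal can it be?* We give a sharp answer for log-concave stable mechanisms, on every causal graph and against all measurable predictors. Let $V^*$ be the min-max risk, and let $\sigma^2$ bound the variance of the target given its parents. The whole stable set has worst-case risk at most $V^*(\sqrt{\ln(\sigma^2/V^*)}+5)^2$, regardless of the number of variables. The logarithm and its leading constant $1$ cannot be improved, even by optimal subset selection. A new summary of the same interventional distribution has leading constant $1/2$, which is optimal among all such summaries. For prediction intervals, the loss is only a universal constant. The logarithmic bound also holds for nonparametric monotone mechanisms when no stable child of the target is an ancestor of another. All guarantees allow the parents of mutable variables to change across environments.

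## 1 INTRODUCTION

When a model is moved to a new environment, some of the mechanisms that generated its training data change and others do not. Causal approaches to robustness try to use the second kind without relying on the first. They are judged by their worst-case risk, and the natural benchmark is the smallest worst-case risk of any predictor.

For example, suppose that we predict the severity of a disease from a scan. The clinic chooses the scan protocol according to how ill the patient appears, and the reading depends on both the severity and the protocol. The physics of the scan is the same everywhere, but each clinic has its own policy. Discarding the reading wastes most of the information. Using it exposes the prediction to the policy.

The graph surgery estimator of Subbaswamy et al. (2019) uses the reading and treats the protocol as set by intervention. Liu et al. (2023) proved that using the whole stable set in this way is min-max optimal if the target points to no stable descendant of its mutable children. Our example violates this condition. For such graphs they gave a counter-example to optimality and proposed a search over stable subsets, with an adversarial optimization for each candidate. Kühne et al. (2026) give related conditions and counter-examples for the stable blanket. Once the conditions fail, these results do not compare the proposed predictors with the unrestricted optimum. We therefore ask: *how much can any predictor gain over simply transferring all stable information?*

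We show that, for log-concave mechanisms, the gain is at most logarithmic. If the best robust predictor reduces the error from $\sigma^2$ to $\epsilon\sigma^2$, then the whole stable set reduces it to $(1+o(1))\,\epsilon\ln(1/\epsilon)\,\sigma^2$ or less as $\epsilon\to0$. The proof never solves the adversary's optimization problem. It uses a one-parameter family of shifts, in which the mutable mechanisms read the target with a constant offset.

**Contributions.**

1. We prove that the whole stable set is min-max optimal up to a logarithm for squared error, and up to constants for prediction intervals. This holds on every graph with log-concave stable mechanisms.
2. We determine the exact leading constants: $1$ for the whole stable set and for the best subset, and $1/2$ for the best function of the interventional distribution.
3. We extend the logarithmic bound to nonparametric monotone mechanisms. Counter-examples show that it fails without a shape condition and for vector targets.

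## 2 PRELIMINARIES AND BACKGROUND

**Problem Setup & Notations.** The target $Y$ is real-valued. The covariates $\mathbf X=(X_1,\dots,X_d)$ take values in standard Borel spaces, and their indices are split into a stable set $S$ and a mutable set $M$. Let $S_Y\subseteq S$ index the stable children of $Y$. We write $u_+=\max(u,0)$.

**Assumption 2.1** (Causal Model). The target and the stable variables have fixed parents and fixed mechanisms. The mechanism of $Y$ has a Lebesgue density $p(y\mid pa(y))$. For $i\in S_Y$, the mechanism of $X_i$ has a density $p(x_i\mid pa(x_i))$ with respect to a $\sigma$-finite measure $\nu_i$. An *environment* $e$ assigns parents and a Markov kernel, possibly deterministic, to each mutable variable, so that the resulting graph $G^e$ is acyclic.

For $t\in\mathbb R$, the *offset environment* $e_t$ is obtained from $e$ by feeding $Y-t$ in place of $Y$ to every mutable child of $Y$.

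**Assumption 2.2** (Offsets). The family $\mathcal E$ of deployment environments contains $e_t$ whenever it contains $e$.

This holds for the family of all mutable mechanisms on a fixed graph, which is the setting of Liu et al. (2023). It also holds when mutable variables may change their parents, and for small families such as linear or logistic mechanisms with free intercepts. Define

$$R_e(f)=\mathbb E_e[(Y-f(\mathbf X))^2],\qquad h(f)=\sup_{e\in\mathcal E}R_e(f),\qquad V^*=\inf_f h(f),$$

where the infimum is over **all** measurable predictors. Let $\mu(\boldsymbol x)=\mathbb E[Y\mid pa(y)]$, and suppose that $\sigma^2:=\sup_{pa(y)}\mathrm{Var}(Y\mid pa(y))$ is finite. Then $V^*\le h(\mu)\le\sigma^2$. We put

$$\lambda:=\ln(\sigma^2/V^*)\ge0 .$$

If $V^*=0$, the risk bounds below are read as $0$.

**Graph Surgery Estimator.** The stable factors that involve the target are

$$L(\boldsymbol x,y)=p(y\mid pa(y))\prod_{i\in S_Y}p(x_i\mid pa(x_i)).$$

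The interventional density $p(y\mid\boldsymbol x_S,do(\boldsymbol x_M))$ and the predictor based on the whole stable set are

$$\eta_{\boldsymbol x}(y)=\frac{L(\boldsymbol x,y)}{\int L(\boldsymbol x,z)\,dz},\qquad f_S(\boldsymbol x)=\int y\,\eta_{\boldsymbol x}(y)\,dy .$$

Under our assumptions, they are well defined almost surely in every environment. For $S_-\subseteq S$, the corresponding subset predictor is $f_{S_-}=\mathbb E[Y\mid\boldsymbol x_{S_-},do(\boldsymbol x_M)]$.

**Assumption 2.3** (Log-concavity). For every $\boldsymbol x$, each factor of $L(\boldsymbol x,y)$ is log-concave in $y$, and $\{y:L(\boldsymbol x,y)>0\}$ is not a single point.

Admissible children include $X_i=aY+b+cU_i$ with log-concave noise $U_i$. They also include logistic, probit and Poisson responses with linear predictor $aY+b$. Here $a$, $b$ and $c>0$ may be arbitrary functions of the other parents, including mutable variables and other children of $Y$. The remaining mechanisms and the graph are unrestricted.

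## 3 METHODOLOGY

Sec. 3.1 bounds the risk of the whole stable set. Sec. 3.2 constructs a predictor with a better leading constant, and Sec. 3.3 shows that both constants are exact. Sec. 3.4 treats monotone mechanisms. Assumptions 2.1 and 2.2 hold throughout, and all proofs are in the appendix.

### 3.1 MIN-MAX ANALYSIS OF THE WHOLE STABLE SET

We first compare error probabilities.

**Theorem 3.1** (Prediction Intervals). *Under Assumption 2.3, for every $t>0$,*

$$\sup_{e\in\mathcal E}P^e\big(|Y-f_S(\mathbf X)|\ge2t\big)\ \le\ 7\,\inf_f\sup_{e\in\mathcal E}P^e\big(|Y-f(\mathbf X)|\ge t\big).$$

Suppose that some interval of fixed length covers $Y$ with probability $1-\alpha$ in all environments. Then the interval of twice that length around $f_S$ covers it with probability at least $1-7\alpha$. The competitor may be tailored to $\alpha$, while the single predictor $f_S$ serves all levels.

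Our main result concerns squared error.

**Theorem 3.2** (Logarithmic Law). *Under Assumption 2.3,*

$$V^*\ \le\ h(f_S)\ \le\ \big(\sqrt\lambda+5\big)^2\,V^* .$$

**Example 1.** Fix any environment $e$, such as the training environment, and take $\mathcal E=\{e_t:t\in\mathbb R\}$. A predictor may do far better than $f_S$ in $e$ by exploiting the mutable mechanisms. Thm. 3.2 says that at most a logarithmic advantage survives constant offsets of those same mechanisms. The guarantee therefore does not rest on contrived worst-case environments.

*Remark* 3.3. By Markov's inequality, Thm. 3.1 gives $P^e(|Y-f_S|\ge t)\le28V^*/t^2$. Integrating yields $\mathbb E_e|Y-f_S|\le11\sqrt{V^*}$ in every environment, with no logarithm.

### 3.2 LEARNING METHOD

The mean is not the most robust summary of the interventional distribution. For a log-concave density $\eta$, a variable $Z\sim\eta$ and a point $y$ with $\eta(y)>0$, define

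$$\rho_+(y)=\sqrt{\frac{\mathbb E(Z-y)_+}{2\eta(y)}},\qquad \rho_-(y)=\sqrt{\frac{\mathbb E(y-Z)_+}{2\eta(y)}} .$$

The *balanced center* of $\eta$ is

$$g(\eta)=\tfrac12\Big[\sup_y\{y-\rho_-(y)\}+\inf_y\{y+\rho_+(y)\}\Big],$$

where $y$ ranges over $\{\eta>0\}$. It equals the mean when $\eta$ is symmetric. Put $f_S^\circ(\boldsymbol x)=g(\eta_{\boldsymbol x})$.

**Theorem 3.4** (Balanced Center). *Under Assumption 2.3, Thm. 3.1 also holds for $f_S^\circ$, and*

$$h(f_S^\circ)\le\big(\sqrt{\lambda/2}+26\big)^2\,V^* .$$

Both $f_S$ and $f_S^\circ$ require only the mechanisms of $Y$ and its stable children, followed by one-dimensional calculations. Neither needs a subset search or an adversarial optimization.

### 3.3 SHARPNESS ANALYSIS

The logarithm already appears on the three-variable graph used in the counter-example of Liu et al. (2023).

**Theorem 3.5** (Exact Constants). *Consider the graph $Y\to X_M\to X_S$, $Y\to X_S$, and let $\mathcal E$ contain all mechanisms of $X_M$. For each statement below, there is a sequence of models satisfying Assumption 2.3, with $V^*>0$ and $\lambda\to\infty$, along which it holds.*

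1. *Every subset $S_-\subseteq S$ has $h(f_{S_-})\ge(1-o(1))\,\lambda V^*$.*
2. *Every predictor $f$ that depends on $\boldsymbol x$ only through the distribution $\eta_{\boldsymbol x}$ has $h(f)\ge(\frac12-o(1))\,\lambda V^*$.*

Thus exhaustive subset selection has the same leading-order guarantee as no selection. The balanced center halves that guarantee, and no function of $\eta_{\boldsymbol x}$ does better.

### 3.4 MONOTONE MECHANISMS

A saturating response to $Y$ usually violates log-concavity, and several such responses can make $\eta_{\boldsymbol x}$ multimodal. Monotonicity can replace log-concavity on a class of graphs.

**Assumption 3.6** (Monotonicity).

1. $Y=\mu(\mathbf X)+\varepsilon$, where $\varepsilon$ is independent of the parents of $Y$ and has a log-concave density $\pi$.
2. Each stable child $X_i$ is real-valued and has a positive density with monotone likelihood ratio. That is, for each value of its other parents, either all the ratios $p(x_i\mid y',\cdot)/p(x_i\mid y,\cdot)$ with $y<y'$ are nondecreasing in $x_i$, or all are nonincreasing.
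3. In each $G^e$, no stable child of $Y$ is an ancestor of another.

Item 2 covers $X_i=g_i(Y,\text{other parents})+U_i$ for *any* $g_i$ that is monotone in $Y$, provided that $U_i$ has a positive log-concave density. One example is the sigmoid mechanism with Gaussian noise simulated by Liu et al. (2023).

**Theorem 3.7** (Monotone Mechanisms). *There is a universal constant $C$ such that $h(f_S)\le C(1+\lambda)V^*$ under Assumption 3.6.*

## 4 COUNTER-EXAMPLES

Outside these assumptions, the whole stable set can have constant error even though almost perfect robust prediction is possible.

**Claim 4.1.** *In each of the following classes, there is a sequence of models with a fixed uniform target, $V^*\to0$ and $\liminf h(f_S)>0$:*

1. *models with one stable child, each of whose likelihoods is the indicator of at most two intervals;*
2. *models satisfying items 1 and 2 of Assumption 3.6;*
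3. *models with log-concave mechanisms, a target in $\mathbb R^2$ and squared Euclidean loss.*

## 5 CONCLUSION

For scalar regression with log-concave stable mechanisms, transferring all stable information is nearly min-max optimal on every causal graph. Its worst-case cost is a factor $(1+o(1))\ln(\sigma^2/V^*)$. Subset selection cannot improve this guarantee to leading order, although it can help in a particular model.

Our results concern population risks with known stable mechanisms. We have not optimized the additive constants, and the best constant in Thm. 3.7 remains open.

## APPENDIX

## A RELATED WORKS

**Causal learning for domain generalization.** Exact min-max properties of invariant or causal predictors were proved by Rojas-Carulla et al. (2018), Subbaswamy et al. (2019), Christiansen et al. (2022), Liu et al. (2023) and Kühne et al. (2026). They rely on graphical conditions or on interventions strong enough to remove the unstable information. Rothenhäusler et al. (2021) treat additive shifts in linear models. Our bounds apply where exact optimality is false, and they compare with all predictors. A related game, in which an adversary who knows the outcome chooses what is revealed about it, was studied for finite outcome spaces by van Ommen et al. (2016).

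**Lower bounds for estimation.** Comparing a parameter with a shifted copy is the two-point method of Le Cam (1973) and Ziv & Zakai (1969). Its tightness for symmetric unimodal posteriors is discussed by Bell et al. (1997). In those works the experiment is fixed. Here the mutable mechanisms choose the experiment after seeing the target, and the offset keeps that choice unchanged while the target moves. The contrast between Thms. 3.1 and 3.2 parallels that between the weak-type and $L\log L$ maximal inequalities (Stein, 1969).

## B APPENDIX FOR SEC. 3.1: MIN-MAX ANALYSIS

We use two standard facts about a variable $Z$ with a log-concave density $\eta$. Let $\bar F(y)=P(Z>y)$.

- **(F1)** The hazard rate $\theta=\eta/\bar F$ is nondecreasing where $\bar F>0$ (Barlow & Proschan, 1975). Hence $\bar F(y+t)\le\bar F(y)\exp(-\theta(y)t)$ for $t\ge0$.
- **(F2)** If $\mathbb EZ^2\le1$, then $P(|Z|\ge t)\le\exp(1-t)$ for $t\ge0$ (Lovász & Vempala, 2007, Lemma 5.7).

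### B.1 THE OFFSET INEQUALITY

In every environment, $L(\mathbf X,Y)>0$ almost surely. Define the random function

$$r(t)=\frac{L(\mathbf X,Y+t)}{L(\mathbf X,Y)} .$$

**Lemma B.1.** *For every environment $e$, every $t\in\mathbb R$ and every measurable $\phi\ge0$,*

$$\mathbb E_e[r(t)\,\phi(\mathbf X,Y+t)]\le\mathbb E_{e_t}[\phi(\mathbf X,Y)].$$

*Proof.* We may replace each $\nu_i$ by an equivalent probability measure, since this only multiplies $L$ by a positive function of $\boldsymbol x$. Let $Q_y^e$ be the law of $\mathbf X$ in the following modification of $e$: set $Y$ to $y$, and draw each $X_i$ with $i\in S_Y$ from $\nu_i$. The causal factorization and Tonelli's theorem give

$$P^e(d\boldsymbol x,dy)=L(\boldsymbol x,y)\,Q_y^e(d\boldsymbol x)\,dy .$$

Only mutable variables read $y$ in the modified model, so $Q^{e_t}_{y+t}=Q^e_y$. The left side of the lemma equals

$$\iint\mathbf 1\{L(\boldsymbol x,y)>0\}\,L(\boldsymbol x,y+t)\,\phi(\boldsymbol x,y+t)\,Q^{e_t}_{y+t}(d\boldsymbol x)\,dy .$$

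Drop the indicator and substitute $z=y+t$. $\square$

We check that $\eta_{\mathbf X}$ is well defined. Offsets do not affect the ancestors of $Y$, so $Y$ has the same law in every $e_t$. Apply the lemma to $\phi(\boldsymbol x,z)=\varphi(z-t)$, where $\varphi$ is the standard normal density, and integrate over $t$. This gives $\mathbb E_e[\varphi(Y)\int r]\le1$, so $\int r<\infty$ almost surely. Assumption 2.3 gives $\int r>0$.

Thus $r$ is log-concave, $r(0)=1$, and $r$ is proportional to the density of $Z-Y$ for $Z\sim\eta_{\mathbf X}$.

### B.2 TWO LEMMAS ON LOG-CONCAVE FUNCTIONS

For $b,t>0$, put $\omega_b(t)=(t-b)_+^2/t$. Note that $(t-2b)_+\le\omega_b(t)\le t$. Part (a) of the next lemma is due to Fradelizi (1997).

**Lemma B.2.** *Let $r$ be log-concave with $r(0)=1$, and proportional to a density with mean $D>0$. Then*

*(a) $r(t)\ge\exp(-1)>1/3$ for $0\le t\le D$;*

*(b) $(D-b)_+^2\le\int_0^\infty\omega_b\,r$ for every $b>0$.*

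*Proof.* (a) The mean is interior to the support, so $r(D)=\exp(-cD)$ for some real $c$. By log-concavity, $r(t)\ge\exp(-ct)$ on $[0,D]$, and $r(t)\le\exp(-ct)$ on $[D,\infty)$. If $c>1/D$, then

$$0=\int_{\mathbb R}(t-D)r(t)\,dt\le\int_0^\infty(t-D)\exp(-ct)\,dt=\frac{1-cD}{c^2}<0 .$$

Hence $c\le1/D$, which proves (a).

(b) Let $Z$ have density $\eta=r/\int r$. By (F1), $P(Z>t)\le\exp(-\eta(0)t)$ for $t\ge0$, so $\eta(0)\,\mathbb EZ_+\le1$. The Jensen and Cauchy–Schwarz inequalities give

$$(D-b)_+^2\le\big(\mathbb E(Z-b)_+\big)^2\le\mathbb EZ_+\cdot\mathbb E[\omega_b(Z);Z>0]=\eta(0)\,\mathbb EZ_+\int_0^\infty\omega_b\,r\le\int_0^\infty\omega_b\,r .\quad\square$$

**Lemma B.3** (Truncation). *Let $r$ be log-concave with $r(0)=1$, and let $r_0(t)=\exp(-t/\ell)$ with $\ell>0$. If both $\int_0^\infty\omega_br$ and $\int_0^\infty\omega_br_0$ are at least $B$, then for every $T>0$,*

$$B\le\int_0^T\omega_b\,r+2\ell^4/T^2 .$$

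*Proof.* The function $\ln r-\ln r_0$ is concave and vanishes at $0$. So either $r\ge r_0$ on $[0,T]$, or $r\le r_0$ on $[T,\infty)$. Use the hypothesis on $r_0$ in the first case and the hypothesis on $r$ in the second. In both cases,

$$B\le\int_0^T\omega_br+\int_T^\infty\omega_br_0 .$$

With $u=T/\ell$, the last integral is at most $\int_T^\infty t\,r_0(t)\,dt=\ell^2(1+u)\exp(-u)$. Finally, $(u^2+u^3)\exp(-u)\le4\exp(-2)+27\exp(-3)<2$. $\square$

### B.3 PROOF FOR THM. 3.1: PREDICTION INTERVALS

Fix $e\in\mathcal E$ and a predictor $f$. Write

$$\Delta=f_S(\mathbf X)-Y,\qquad\delta=f(\mathbf X)-Y .$$

By Lemma B.2(a) and its reflection,

$$r(u)\ge1/3\quad\text{for all $u$ between $0$ and $\Delta$.}\tag{1}$$

If $|\delta|<t$, then $|u-\delta|\ge t$ for $u=\pm2t$. Therefore

$$\mathbf 1\{|\Delta|\ge2t\}\le\mathbf 1\{|\delta|\ge t\}+3\sum_{u=\pm2t}r(u)\,\mathbf 1\{|Y+u-f(\mathbf X)|\ge t\}.$$

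Take expectations in $e$. By Lemma B.1, the term indexed by $u$ has expectation at most $P^{e_u}(|Y-f(\mathbf X)|\ge t)$. Since $e$ and $e_{\pm2t}$ all belong to $\mathcal E$, the theorem follows. $\square$

### B.4 PROOF FOR THM. 3.2: LOGARITHMIC LAW

Rescale so that $\sigma=1$. Fix $v\in(0,1]$ and a predictor $f$ with $h(f)\le v$. We prove the bound with $v$ in place of $V^*$ and with $\lambda=\ln(1/v)$. The theorem follows by letting $v\downarrow V^*$, or by taking $f=\mu$ and $v=1$ if $V^*=1$. Secs. C and E use the same reduction.

Fix $e\in\mathcal E$ and keep the notation $\Delta,\delta$.

**Step 1: the fourth moment.** Apply Thm. 3.1 with the competitor $f$ and Markov's inequality, and then with the competitor $\mu$ and (F2). We obtain

$$P^e(|\Delta|\ge t)\le\min\{28v/t^2,\ 20\exp(-t/2)\}.$$

Split the tail integral at $t_0=4(\lambda+4)$:

$$\begin{aligned}\mathbb E_e\Delta^4&\le56\,v\,t_0^2+80\exp(-t_0/4)\int_0^\infty t^3\exp(-t/4)\,dt\\&\le896\,v(\lambda+4)^2+2251\,v\ \le\ 1100\,v(\lambda+4)^2 .\end{aligned}$$

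Choose $s=\sqrt v$ and $T=\sqrt{2200}\,(\lambda+4)$. Using $\ln(1+u)\le\sqrt u$, we get

$$\frac{2\,\mathbb E_e\Delta^4}{T^2}\le v,\qquad 2\ln\frac Ts=\lambda+\ln35200+2\ln(1+\lambda/4)\le\lambda+\sqrt\lambda+11 .\tag{2}$$

**Step 2: averaging over offsets.** Define

$$A=\int_{s\le|t|\le T}r(t)\,(t-\delta)^2\,\frac{dt}{|t|}.$$

Lemma B.1 gives $\mathbb E_e[r(t)(t-\delta)^2]\le R_{e_t}(f)\le v$ for every $t$. Hence

$$\mathbb E_eA\le2v\ln(T/s).\tag{3}$$

**Step 3: a pointwise comparison.** Put $b=\max(|\delta|,s)$, so that $\mathbb E_eb^2\le2v$. Suppose that $\Delta>0$. For $t\ge b$ we have $0\le t-b\le t-\delta$, and so

$$\int_0^T\omega_b\,r\le A .\tag{4}$$

Lemma B.2(b) applies both to $r$ and to the exponential density with mean $\Delta$. Lemma B.3 with $\ell=\Delta$ then gives

$$(|\Delta|-b)_+^2\le A+2\Delta^4/T^2 .$$

This also holds for $\Delta<0$ by reflection, and trivially for $\Delta=0$.

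**Step 4: conclusion.** By Minkowski's inequality, (2) and (3),

$$\sqrt{R_e(f_S)}\le\sqrt{2v}+\sqrt{v(\lambda+\sqrt\lambda+12)}\le\sqrt v\,(\sqrt2+\sqrt\lambda+3.5)\le\sqrt v\,(\sqrt\lambda+5).\quad\square$$

## C APPENDIX FOR SEC. 3.2: PROOF FOR THM. 3.4

The supremum and infimum defining $g$ can be taken over rational interior points of the support, so $f_S^\circ$ is measurable.

**Step 1: the defining inequality.** Take $y<z$ in $\{\eta>0\}$, and put $\kappa=\ln(\eta(z)/\eta(y))$. Log-concavity on $[y,z]$, followed by Jensen's inequality for the density $2u$ on $[0,1]$, gives

$$\rho_+(y)^2\ge\frac{(z-y)^2}2\int_0^1u\exp(\kappa u)\,du\ge\frac{(z-y)^2}4\exp(2\kappa/3).$$

The same bound holds for $\rho_-(z)^2$ with $-\kappa$ in place of $\kappa$. Hence $\rho_+(y)+\rho_-(z)\ge(z-y)\cosh(\kappa/3)\ge z-y$.

So $z-\rho_-(z)\le y+\rho_+(y)$, and this is trivially true for $z\le y$ as well. Thus $g=g(\eta)$ is finite and lies in every interval $[y-\rho_-(y),\,y+\rho_+(y)]$. If $D=g-y>0$ and $r(t)=\eta(y+t)/\eta(y)$, this says that

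$$\int_0^\infty t\,r(t)\,dt\ge2D^2 .\tag{5}$$

**Step 2: the density at the center.** Suppose that $H=\sup_{y<g}\eta(y)$ is positive, and choose $y<g$ with $\eta(y)\ge0.95H$. For this $y$, we have $r\le1.06$ on $[0,D)$. If $r(D)\le\exp(-1)$, then $r(t)\le\exp(-t/D)$ for $t\ge D$. This gives $\int_0^\infty t\,r\le(0.53+2\exp(-1))D^2$, contradicting (5).

So $\eta(g)\ge0.95\exp(-1)H>H/3$. By log-concavity,

$$\eta(y')\ge\min\{\eta(y),\eta(g)\}\ge\eta(y)/3\quad\text{whenever }y\le y'\le g .\tag{6}$$

Together with its reflection, this proves (1) for $\Delta=f_S^\circ(\mathbf X)-Y$. The proofs of Thm. 3.1 and of (2) used no other property of $f_S$, so both hold for $f_S^\circ$.

**Step 3: the risk bound.** Let $y<g$ be any point with $\eta(y)>0$. By (6), $\int_0^{D/2}r\le3\int_{D/2}^Dr$. Hence

$$\int_0^\infty r\le4\int_{D/2}^\infty r\le\frac8D\int_0^\infty t\,r(t)\,dt .$$

If $16b\le D$, then $\omega_b(t)\ge t-2b$ and (5) give $\int_0^\infty\omega_br\ge2D^2-32bD$. If $16b>D$, this inequality is trivial. It also holds for $r_0(t)=\exp(-t/\ell)$ with $\ell=\sqrt2D$, since $\int_0^\infty\omega_br_0\ge\ell^2-2b\ell$.

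Take $A$, $b$ and $T$ as in Sec. B.4. Lemma B.3, inequality (4) and reflection give

$$2\Delta^2\le A+32b|\Delta|+8\Delta^4/T^2 .$$

Put $x=(\mathbb E_e\Delta^2/v)^{1/2}$, which is finite by (2). By (2), (3) and the Cauchy–Schwarz inequality,

$$2x^2\le(\sqrt\lambda+4)^2+32\sqrt2\,x .$$

Therefore $x\le(\sqrt\lambda+4)/\sqrt2+16\sqrt2\le\sqrt{\lambda/2}+26$. $\square$

## D APPENDIX FOR SEC. 3.3: PROOF FOR THM. 3.5

Let $Y$ be uniform on $(0,1)$, so that $\sigma^2=1/12$, and let $X_M$ be real-valued. The models are indexed by $s\downarrow0$. The mechanism of $X_S$ draws an independent symmetric variable $W$ with $P(|W|>u)=s^2/u^2$ for $u\ge s$, and computes $U=\mathrm{sign}(W)(Y-X_M)$. It then outputs either an erasure $(W,\bot)$ or the pair $(W,\lfloor U/s^2\rfloor)$.

Our competitor $f$ predicts $X_M$ after an erasure, and $X_M+\mathrm{sign}(W)js^2$ after the output $(W,j)$. Without an erasure, its squared error is at most $s^4$.

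**Part 1.** Let the erasure probability be $\exp(-U/|W|)\,\mathbf 1\{U\ge0\}$. Use the law of $W$ times counting measure as the reference measure. Each likelihood is then the indicator of an interval multiplied by $1$, by $\exp(-U/|W|)$, or by the nonnegative concave function $1-\exp(-U/|W|)$. So Assumption 2.3 holds.

Given $Y$ and $X_M$ with $|Y-X_M|=t>0$, the probability of an erasure is

$$\int_s^\infty s^2u^{-3}\exp(-t/u)\,du\le s^2/t^2 .$$

Thus $V^*\le h(f)\le v:=s^2+s^4$.

In the environment $X_M=Y$, an erasure always occurs. The density $\eta_{\mathbf X}$ is exponential with scale $|W|$. It starts at $Y$, points in the direction of $W$, and is truncated at the boundary of $(0,1)$. Let $\beta=1/\ln(1/s)$. On the event $\{\beta\le Y\le1-\beta,\ |W|\le\beta^2\}$, we have $|f_S-Y|=(1-o(1))|W|$ uniformly. Consequently

$$h(f_S)\ge(1-o(1))\,\mathbb E[W^2;|W|\le\beta^2]=(1-o(1))\,2s^2\ln(\beta^2/s)=(1-o(1))\,v\ln(\sigma^2/v).$$

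Thm. 3.2 now implies $V^*>0$. Since $u\ln(\sigma^2/u)$ is increasing near $0$, we have $v\ln(\sigma^2/v)\ge\lambda V^*$. The only other subset predictor is $f_\varnothing=1/2$, whose risk is $1/12$.

**Part 2.** Now erase exactly when $0\le U\le|W|$. Every likelihood is the indicator of an interval, and Assumption 2.3 holds. At distance $t$, the erasure probability is at most $s^2/(2t^2)$. So $V^*\le v:=s^2/2+s^4$.

Take $X_M=Y$ and consider the event $\{Y+W\in(0,1)\}$. On it, $\eta_{\mathbf X}$ is uniform between $Y$ and $Y+W$. The map $(Y,W)\mapsto(Y+W,-W)$ preserves this event, the law restricted to it, and $\eta_{\mathbf X}$. Given $\eta_{\mathbf X}$ and the event, the target is therefore equally likely to be either endpoint. Every function of $\eta_{\mathbf X}$ has risk at least

$$\tfrac14\,\mathbb E[W^2(1-|W|)_+]=(\tfrac12-o(1))\,s^2\ln(1/s)=(\tfrac12-o(1))\,v\ln(\sigma^2/v).$$

We conclude as in Part 1. $\square$

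## E APPENDIX FOR SEC. 3.4: PROOF FOR THM. 3.7

As in Sec. B.4, take $\sigma=1$, $h(f)\le v\le1$, $\lambda=\ln(1/v)$ and $s=\sqrt v$, and fix $e\in\mathcal E$. Let $\Delta=f_S(\mathbf X)-Y$. By reflection, it suffices to bound $\mathbb E_e\Delta_+^2$. All implicit constants are universal.

Let $\bar F$ and $\theta$ be the survival function and hazard rate of $\varepsilon$. Put $\gamma=v^4/4$, and let $q_-$ and $q_+$ be the $\gamma$ and $1-\gamma$ quantiles of $\varepsilon$. By (F2), $|q_\pm|=O(1+\lambda)$, and each fixed moment of $\varepsilon$ is $O(1)$.

**Step 1: the prediction increases with the target.** Let $\xi$ collect the covariates that are neither stable children of $Y$ nor descendants of them. It contains the parents of $Y$. By item 3 of the assumption, it also contains all parents of the stable children other than $Y$. Given $\xi$ and $Y=z$, those children are independent and follow their stable densities.

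Fix $\xi$, and change the signs of children so that all likelihood ratios are nondecreasing. Then $f_S$ is the posterior mean in the Bayesian model with prior $\pi(\cdot-\mu)$ and these observations. The densities are positive, so this mean is almost surely finite under every $z$.

We use the fact that a distribution with a nondecreasing density ratio relative to another is stochastically larger (Lehmann, 1955). Applied to the posteriors, it shows that $f_S$ is nondecreasing in each child. Applied to the mechanisms, it shows that each child is stochastically nondecreasing in $z$. By independence,

$$\psi(z,c):=P(f_S\ge c\mid\xi,Y=z)\quad\text{is nondecreasing in }z.\tag{7}$$

**Step 2: the lower tail of the noise.** By (7), $\chi(z)=\mathbb E[(f_S-\mu)_+^2\mid\xi,Y=z]$ is nondecreasing. Jensen's inequality in the Bayesian model gives $\int\chi(z)\pi(z-\mu)\,dz\le1$. Hence $\chi(Y)\le1/\bar F(\varepsilon)\le2$ on $\{\varepsilon<q_-\}$. Since $\Delta_+\le(f_S-\mu)_++|\varepsilon|$,

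$$\mathbb E_e[\Delta_+^2;\varepsilon<q_-]\le4\gamma+2\sqrt{\gamma\,\mathbb E\varepsilon^4}=O(v).\tag{8}$$

**Step 3: an averaged substitute for (1).** For $t\ge0$ and $u>0$, (7) gives

$$\mathbb E_e[r(t)\mathbf 1\{\Delta\ge u\}\mid\xi,Y]=\frac{\pi(\varepsilon+t)}{\pi(\varepsilon)}\,\psi(Y+t,Y+u)\ge\frac{\pi(\varepsilon+t)}{\pi(\varepsilon)}\,P^e(\Delta\ge u\mid\xi,Y).$$

By (F1) and the inequality $1-\exp(-x)\ge x/(1+x)$,

$$\int_0^{u/2}\frac{\pi(\varepsilon+t)}{\pi(\varepsilon)}\,dt\ge\frac{1-\exp(-\theta(\varepsilon)u/2)}{\theta(\varepsilon)}\ge\frac1{2/u+\theta(\varepsilon)} .$$

With $m=\int_0^{\Delta_+/2}r$, it follows that

$$P^e(\Delta\ge u\mid\xi,Y)\le\big(2/u+\theta(\varepsilon)\big)\,\mathbb E_e[m\,\mathbf 1\{\Delta\ge u\}\mid\xi,Y].$$

Multiply by $2u$ and integrate over $u\ge s$:

$$\mathbb E_e[\Delta_+^2\mid\xi,Y]\le v+\mathbb E_e\big[(4+\theta(\varepsilon)\Delta)\,m\Delta\,\mathbf 1\{\Delta\ge s\}\ \big|\ \xi,Y\big].\tag{9}$$

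**Step 4: comparison with the competitor.** Let $\tilde f$ be $f$ clipped to $[\mu+q_-,\mu+q_+]$. Put $\delta=\tilde f(\mathbf X)-Y$ and $\Gamma(t)=r(t)(t-\delta)^2$. We claim that, for $\Delta>0$,

$$m\Delta\le32\int_0^\infty\frac{\Gamma(t)}{\max(t,\Delta)}\,dt .\tag{10}$$

If $\delta\ge3\Delta/4$, then $(t-\delta)^2\ge\Delta^2/16$ on $[0,\Delta/2]$, and (10) follows. Otherwise $(t-\delta)^2\ge t^2/16$ for $t\ge\Delta$. Since $\int_{\mathbb R}(t-\Delta)r(t)\,dt=0$, in this case

$$\frac{m\Delta}2\le\int_\Delta^\infty(t-\Delta)\,r(t)\,dt\le16\int_\Delta^\infty\frac{\Gamma(t)}t\,dt ,$$

which proves (10).

Now define

$$k(z,t)=\Big(\frac4{\max(t,s)}+\theta(z)\Big)\mathbf 1\{z\ge q_-\}.$$

Combining (9), (10) and Lemma B.1,

$$\begin{aligned}\mathbb E_e[\Delta_+^2;\varepsilon\ge q_-]&\le v+32\int_0^\infty\mathbb E_e[\Gamma(t)\,k(\varepsilon,t)]\,dt\\&\le v+32\int_0^\infty\mathbb E_{e_t}\big[(Y-\tilde f)^2\,k(\varepsilon-t,t)\big]\,dt .\end{aligned}\tag{11}$$

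**Step 5: integrating over offsets.** By (F1), $k$ is nondecreasing in $z$. For $z\ge q_-$ with $\bar F(z)>0$,

$$N(z):=\int_0^\infty k(z-t,t)\,dt\le4+4\ln\Big(1+\frac{z-q_-}s\Big)+\ln\frac1{\bar F(z)} .$$

The last integrand in (11) vanishes when $\varepsilon<q_-$. We split the rest into two parts.

When $q_-\le\varepsilon\le q_+$, clipping does not increase the error, and $k(\varepsilon-t,t)\le k(q_+-t,t)$. This part of the integral is at most $vN(q_+)=O(v(1+\lambda))$.

When $\varepsilon>q_+$, we have $|Y-\tilde f|\le\varepsilon-q_-$. The noise has the same law in every $e_t$, and $\bar F(\varepsilon)$ is uniform on $(0,1)$. By the Cauchy–Schwarz inequality, this part is at most

$$\mathbb E[(\varepsilon-q_-)^2N(\varepsilon);\varepsilon>q_+]\le\sqrt\gamma\cdot O((1+\lambda)^3)=O(v).$$

Together with (8), this gives $\mathbb E_e\Delta_+^2=O(v(1+\lambda))$. $\square$

## F APPENDIX FOR SEC. 4: PROOF FOR CLAIM 4.1

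In each model, $X_M$ is a single mutable child of $Y$, and $\mathcal E$ contains all its mechanisms.

**1. Two intervals.** Let $Y$ be uniform on $(0,1)$, let $J=\lceil nY\rceil$, and let $X_M\in\{1,\dots,n\}$. Set $X_S=1$ if $J=X_M$, and $X_S=J$ otherwise.

Predict $X_M/n$ when $X_S=1$, and $X_S/n$ otherwise. The error is at most $1/n$ unless $J=1$, so $V^*\le n^{-2}+n^{-1}$. In the environment $X_M=J$, the density $\eta_{\mathbf X}$ is uniform on the union of the first and the $J$-th cells. Thus $f_S=Y/2+O(1/n)$, and its risk tends to $1/12$.

**2. Dependent monotone children.** Let $Y$ be uniform on $(0,1)$, let $X_M\in[0,1]$, and let $\tau\downarrow0$. There are three stable children:

- $X_1$ is Bernoulli with parameter $1-\tau$ if $Y\ge X_M-\tau^2$, and $\tau^2$ otherwise.
- $X_2$ is Bernoulli with parameter $1-\tau$ if $Y\le X_M$, and $\tau$ otherwise.
- $X_3=(1-X_1X_2)Y+\tau U_3$, with $U_3$ standard normal.

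Each has a positive density with monotone likelihood ratio. Predict $X_M$ if $X_1X_2=1$, and $X_3$ otherwise. When $|Y-X_M|>\tau^2$, the first case has probability at most $\tau$. Hence $V^*\le\tau+\tau^2$.

In the environment $X_M=Y$, the event $X_1X_2=1$ has probability tending to one. On it, the likelihood is proportional to a function that equals $\tau$ on $(X_M,1)$ and has integral $O(\tau^2)$ over the rest of $(0,1)$. So $f_S\to(1+Y)/2$, and the risk tends to $1/12$.

**3. A target in the plane.** Let $Y$ be uniform on $(0,1)^2$, and let $X_M$ take values in the same square. The stable child draws a uniform rotation $\Theta$ and computes $(U_1,U_2)=\Theta(Y-X_M)$. It outputs $(\Theta,\bot)$ if $U_1\ge0$ and $0\le U_2<\tau$. Otherwise it outputs $(\Theta,\lfloor U_1/\tau\rfloor,\lfloor U_2/\tau\rfloor)$. Every likelihood is the indicator of a convex set.

Predict $X_M$ after an erasure, and a point of the reported cell otherwise. At distance $t=\|Y-X_M\|\le\sqrt2$, the erasure probability is at most $\tau/t$. So $V^*\le2\tau+2\tau^2$.

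In the environment $X_M=Y$, an erasure always occurs. As $\tau\downarrow0$, $f_S$ converges almost surely to the midpoint of the segment from $Y$ to the boundary of the square, in the random direction. By Fatou's lemma, its risk stays bounded away from zero. $\square$
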